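# How Good Is Greedy Counterfactual Search? Exact and Optimal Guarantees under Relaxed Additivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy search is an appealing way to build counterfactual explanations, because a domain expert can inspect each of its steps. Tian and Srivastava justified it for monotone objectives that are additive up to a factor $1\pm\alpha$ per added intervention. They showed that $k$ steps recover at least a fraction $(1-\alpha)/(2(1+\alpha)^{k-1}-(1+\alpha))$ of the optimum. Under the same hypotheses, we determine the exact worst-case ratio of greedy search for every $k$ and every $\alpha\in(0,1)$. It is strictly larger than their bound whenever $k\ge3$ and $\alpha\ne1/2$. We then determine the best ratio of any algorithm. For fixed $r<k$ and $n$ candidates, a simple ranking rule with $O(n^r)$ evaluations is optimal among all randomized algorithms with $o(n^{r+1})$ evaluations. Finally, if relaxed additivity holds for all disjoint pairs of sets, the optimal ratio decays only polynomially in $k$. At $\alpha=0.1$, ranking then achieves a ratio of order about $k^{-0.29}$, while greedy search achieves about $k^{-1.14}$.

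**Keywords:** Counterfactual Explanations, Greedy Algorithms, Query Complexity.

## 1 Introduction

A predictive model can suggest an intervention by identifying a few changes that would substantially lower a person's predicted risk. Finding such changes is a subset selection problem, and its objective is available only through evaluations of the model. The G2I framework of Tian and Srivastava [1] solves this problem greedily for Graph Neural Networks (GNNs). Their analysis assumes that the risk reduction $f$ is nondecreasing, vanishes on the empty set, and satisfies *relaxed additivity*:

$$(1-\alpha)\big(f(X)+f(Y)\big)\le f(X\cup Y)\le(1+\alpha)\big(f(X)+f(Y)\big)\tag{1}$$

for all disjoint $X,Y$ with $|Y|=1$. Their theorem [1, Theorem 3.1] states that $k$ greedy steps achieve at least the fraction

$$\beta_k=\frac{1-\alpha}{2(1+\alpha)^{k-1}-(1+\alpha)}$$

of the best value attainable with $k$ interventions.

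This leaves three questions. (1) What is the true worst case of greedy search? (2) Can another method do better, and with how many model evaluations? (3) Must the guarantee decay exponentially in $k$? We answer all three.

**Exact Greedy Ratio:** Theorem 3.4 gives the worst-case ratio $\gamma_k$ in closed form for all $k$ and $\alpha$. For example, if $\alpha\le1/2$ and $(k-1)\alpha\le1$, then

$$\gamma_k=\frac{(1-\alpha)-(1-2\alpha)(1-\alpha)^{k-1}}{(1+2\alpha)(1+\alpha)^{k-1}-(1+\alpha)}.$$

At the parameters $\alpha=0.1$, $k=5$ considered in [1], the guarantee rises from $0.492$ to $0.571$.

**Optimal Algorithms:** Theorem 3.6 gives the optimal ratio for each polynomial evaluation budget, with matching upper and lower bounds. In particular, choosing the $k$ individually best interventions is optimal among algorithms with $o(n^2)$ evaluations. Greedy search is not always optimal in this sense.

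**Polynomial Decay:** The experiments in [1] test (1) on pairs of disjoint sets, although the theorem there uses only $|Y|=1$. Under this two-set condition, Theorem 3.7 gives a polynomially decaying guarantee with the optimal exponent.

## 2 Background and Related Work

**Greedy Guarantees.** Greedy search achieves $1-1/e$ for monotone submodular objectives [2]. Extensions use the submodularity ratio [3], that ratio together with curvature [4], or closeness to a submodular function [5]. Neagu, Pemmaraju and Adhikari [6] recently found exact worst cases for batch greedy in terms of curvatures. These results do not settle the present problem. Condition (1) controls total values rather than marginal gains, and it allows the submodularity ratio to be zero, as in the second tight example of Theorem 3.4. To our knowledge, $\beta_k$ is the best guarantee previously stated for this class.

**Ranking by Individual Effects.** Choosing the $k$ best singletons is a standard rule. It is known to guarantee the product of the submodularity and supermodularity ratios (see [6]). Our analysis of this rule uses the same comparison with an additive function, with the sharp constants implied by (1). For the two-set condition, we obtain these constants by the familiar device of iterating a quasi-triangle inequality along a balanced tree.

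**Limits of Black-Box Optimization.** For submodular objectives, Nemhauser and Wolsey [7] showed that partial enumeration followed by greedy completion is optimal for its evaluation budget. Theorem 3.6 is an analogue for relaxed additivity. Partial enumeration and hiding a planted optimum are ideas from that line of work. The ratios and the hard functions below are specific to condition (1).

## 3 Method and Approximation Guarantees

We fix notation, describe the algorithms, and prove three tools. We then treat greedy search, arbitrary algorithms, and the two-set condition in turn.

### 3.1 Problem Formulation

Let $N$ be a set of $n$ candidate interventions, with $n\ge k\ge2$, and let $0<\alpha<1$. Let $\mathcal F_\alpha$ be the class of [1]: nondecreasing functions $f:2^N\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$ that satisfy (1) when $|Y|=1$. Let $\mathcal G_\alpha\subseteq\mathcal F_\alpha$ consist of those satisfying (1) for all disjoint $X,Y$.

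Write $X+v=X\cup\{v\}$. The *weight* of $v$ is $w(v)=f(\{v\})$, and $\bar w(S)$ is the mean weight in $S$. An algorithm queries values of $f$ and returns a set $S$ with $|S|\le k$. Its ratio is $f(S)/f_k^*$, where $f_k^*=\max_{|O|=k}f(O)$ is assumed positive.

Put

$$a=\max\{1-\alpha,\tfrac12\},\qquad b=1+\alpha,\qquad \theta=\frac a{1-a}\ge1.$$

Monotonicity already gives $f(X\cup Y)\ge\frac12(f(X)+f(Y))$. Hence replacing $1-\alpha$ by $a$ in (1) changes neither class. For $s\ge0$ and $j\ge1$, define

$$A_s=\sum_{i=1}^sa^i,\qquad B_s=\sum_{i=1}^sb^i,\qquad C_s=a^{-s}A_s=\sum_{i=0}^{s-1}a^{-i},$$

$$L_j=a^{j-1}+A_{j-1},\qquad U_j=b^{j-1}+B_{j-1},$$

and set $L_0=U_0=0$. For $j\ge1$ we have

$$\begin{aligned}A_s&=\theta(1-a^s),& L_j&=\theta-(\theta-1)a^{j-1},\\ L_{j+s}&=a^sL_j+A_s,& U_{j+s}&=b^sU_j+B_s.\end{aligned}\tag{2}$$

Since $b<1/a$ and $(b/a)^i$ increases with $i$,

$$B_s\le bC_s\quad\text{and}\quad b\le B_s/A_s\le U_k/L_k\qquad(1\le s<k).\tag{3}$$

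### 3.2 Search Procedures

A *greedy run* is a chain $\emptyset=S_0\subseteq\dots\subseteq S_k$ in which each step adds at most one element and

$$f(S_{j+1})=\max_{v\in N}f(S_j+v).$$

This covers the search in [1], which stops when no gain is positive, as well as the version that always adds an element.

*Top-$k$* queries the $n$ singletons and returns the $k$ heaviest elements. The following refinement uses at most $n+\binom nr$ queries. Neither rule needs to know $\alpha$.

> **Algorithm 1: Seeded Ranking**, with parameter $1\le r<k$
>
> 1. Query the weight of every element.
> 2. For each $r$-set $R$, let $T_R$ consist of the $k-r$ heaviest elements outside $R$.
> 3. Query all the sets $R\cup T_R$ and return the best.

### 3.3 Basic Tools

**Lemma 3.1.** *Let $f\in\mathcal F_\alpha$, and let $T=\{t_1,\dots,t_s\}$ be disjoint from $R$. Then*

$$a^sf(R)+\sum_{i=1}^sa^iw(t_i)\le f(R\cup T)\le b^sf(R)+\sum_{i=1}^sb^iw(t_i).\tag{4}$$

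*Consequently, for nonempty $T$ and $S$,*

$$a^sf(R)+A_s\bar w(T)\le f(R\cup T)\le b^sf(R)+B_s\bar w(T),\tag{5}$$

$$L_{|S|}\,\bar w(S)\le f(S)\le U_{|S|}\,\bar w(S).\tag{6}$$

*Proof.* Remove $t_1,\dots,t_s$ in turn and apply (1) each time to get (4). Averaging over the orderings of $T$ gives (5). For (6), take $R=\{v\}$ and $T=S\setminus\{v\}$, and average over $v\in S$. ∎

To construct hard instances, we use the increasing maps

$$\mathcal L(t)=\max\{t,a(t+1)\},\qquad \mathcal U(t)=b(t+1)\qquad(t\ge0).$$

Superscripts denote iteration. We have $\mathcal L(t)\le t+1\le\mathcal U(t)$. For $t\le\theta$, we have $\mathcal L(t)=a(t+1)\le\theta$. Moreover,

$$\mathcal L\circ\mathcal U\le\mathcal U\circ\mathcal L,\tag{7}$$

because $\mathcal U(t)\le\mathcal U(\mathcal L(t))$ and $ab(t+1)+a\le ab(t+1)+b\le\mathcal U(\mathcal L(t))$.

A nonnegative function with $f(\emptyset)=0$ and all weights equal to $1$ lies in $\mathcal F_\alpha$ exactly when

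$$\mathcal L(f(X))\le f(X+v)\le\mathcal U(f(X))\qquad(X\ne\emptyset,\ v\notin X).\tag{8}$$

Call a sequence $\xi$ *admissible* if $\xi_1=1$ and $\mathcal L(\xi_i)\le\xi_{i+1}\le\mathcal U(\xi_i)$ for all $i\ge1$.

**Lemma 3.2.** *For admissible $\xi$ and $O\subseteq N$, the following function lies in $\mathcal F_\alpha$:*

$$p_O(S)=\begin{cases}\mathcal L^{|S\setminus O|}(\xi_{|S\cap O|})&\text{if }S\cap O\ne\emptyset,\\ L_{|S|}&\text{otherwise.}\end{cases}$$

*Proof.* All weights are $1$, so we check (8). Note that $L_j=\mathcal L^{j-1}(1)$. Adding to a nonempty set either an element outside $O$, or its first element of $O$, therefore applies $\mathcal L$ to the value. Any other addition changes $\mathcal L^j(\xi_i)$ into $\mathcal L^j(\xi_{i+1})$. By admissibility and (7),

$$\mathcal L(\mathcal L^j(\xi_i))\le\mathcal L^j(\xi_{i+1})\le\mathcal L^j(\mathcal U(\xi_i))\le\mathcal U(\mathcal L^j(\xi_i)).\qquad∎$$

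The last tool is the standard indistinguishability argument.

**Lemma 3.3.** *Let $K>k$. Suppose that functions $f_0$ and $f_O$, one for each $k$-set $O$, satisfy $f_O(S)=f_0(S)$ whenever $|S\cap O|\le r$ or $|S|\ge K$. For every randomized algorithm making at most $Q$ queries, there is an $O$ such that its output $S$ on $f_O$ satisfies $f_O(S)=f_0(S)$ with probability at least $1-(Q+1)(kK/n)^{r+1}$.*

*Proof.* Fix the random bits and run the algorithm on $f_0$. Its queries and its output form at most $Q+1$ sets. Now draw $O$ uniformly. A fixed set of size below $K$ contains more than $r$ elements of $O$ with probability at most $K^{r+1}(k/n)^{r+1}$. If this happens for none of the listed sets of size below $K$, then the run on $f_O$ is identical and its output has the same value. Take a union bound, average over the random bits, and fix a suitable $O$. ∎

### 3.4 The Exact Guarantee of Greedy Search

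Let $\gamma_k$ be the infimum of $f(S_k)/f_k^*$ over all ground sets, all $f\in\mathcal F_\alpha$, and all greedy runs.

**Theorem 3.4.** *For all $k\ge2$ and $0<\alpha<1$,*

$$\frac1{\gamma_k}=\max\left\{\frac{U_k}{L_k},\ \min\{\Gamma_k,\Lambda_k\}\right\},$$

*where*

$$\Gamma_k=\frac{U_k+b(\theta-1)}\theta,\qquad\Lambda_k=b^{k-2}+\frac{B_{k-2}}\theta.$$

*The infimum is attained on a ground set with at most $2k$ elements.*

For $\alpha\le1/2$, summing the geometric series gives

$$\begin{aligned}L_k&=\frac{a-(1-2\alpha)a^{k-1}}\alpha,& U_k&=\frac{(1+2\alpha)b^{k-1}-b}\alpha,\\ \Gamma_k&=\frac{(1+2\alpha)b^{k-1}-2\alpha b}a,&\Lambda_k&=\frac{2b^{k-2}-b}a.\end{aligned}\tag{9}$$

*Proof.* Write $g_j=f(S_j)$ and $G=g_k$. Let $O$ be an optimal $k$-set. Let $v_1,\dots,v_k$ be the heaviest elements of $N$, with weights $w_1\ge\dots\ge w_k$.

We have $g_1=w_1$, and $g_{j+1}\ge a(g_j+w(v))$ whenever $v\notin S_j$. Iterating shows that, for $v\notin S_{j-1}$ and $1\le i\le j$,

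$$g_j\ge a^{j-i}g_i+A_{j-i}w(v),\qquad\text{and in particular}\qquad g_j\ge L_jw(v).\tag{10}$$

If $\alpha\ge1/2$, then $\theta=L_k=1$ and $\Gamma_k=U_k$, so the claimed ratio is $1/U_k$. The guarantee then follows from $f(O)\le U_kw_1\le U_kG$. In Steps 1–3 we therefore assume $\alpha<1/2$.

**Step 1: A bound along the run.** Put $\delta_i=w_i-w_{i+1}\ge0$ for $i<k$. We claim that

$$g_j\ge\Phi_j:=L_jw_j+a^{j-1}\sum_{i<j}C_i\delta_i\qquad(1\le j\le k).\tag{11}$$

This holds for $j=1$. Assume it for some $j<k$.

If $S_j=\{v_1,\dots,v_j\}$, apply (4) with $R=\{v_{j+1}\}$ and $t_i=v_i$:

$$g_{j+1}\ge a^jw_{j+1}+\sum_{i\le j}a^iw_i=L_{j+1}w_{j+1}+\sum_{i\le j}A_i\delta_i\ge\Phi_{j+1}.$$

The last inequality uses $A_i=a^iC_i\ge a^jC_i$.

Otherwise, some element of weight at least $w_j$ lies outside $S_j$, and

$$g_{j+1}\ge a(\Phi_j+w_j)=L_{j+1}w_{j+1}+L_{j+1}\delta_j+a^j\sum_{i<j}C_i\delta_i\ge\Phi_{j+1}.$$

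Here we used $L_{j+1}\ge A_j=a^jC_j$. This proves (11).

**Step 2: The bound $f(O)\le MG$, where $M=\max\{U_k/L_k,\Gamma_k\}$.** Apply (4) to $O$, with $R$ its lightest element and the others in decreasing order of weight. The $i$th heaviest element of $O$ weighs at most $w_i$, so

$$f(O)\le U_kw_k+\sum_{i<k}B_i\delta_i.\tag{12}$$

We will find $1\le J<k$ and $\lambda,\lambda'\ge0$ such that

$$\lambda+\lambda'=M,\qquad\lambda L_J+\lambda'L_{J+1}=U_k,\qquad\lambda a^{J-1}+\lambda'a^J\ge b.\tag{13}$$

By (2),

$$\Gamma_k=\frac{U_k+b(\theta-1)}{L_k+a^{k-1}(\theta-1)},\tag{14}$$

so $\Gamma_k$ lies between $U_k/L_k$ and $b/a^{k-1}$.

If $U_k/L_k\ge b/a^{k-1}$, then $M=U_k/L_k$, and we take $J=k-1$, $\lambda=0$, $\lambda'=M$. Otherwise $M=\Gamma_k$, and (3) gives $a^{k-1}\le b/M\le1$. Choose $J$ with $a^J\le b/M\le a^{J-1}$. Then choose $\lambda,\lambda'\ge0$ with sum $M$ so that the third condition is an equality. By (2), the left side of the second condition equals $\theta\Gamma_k-(\theta-1)b=U_k$. So (13) holds in both cases.

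Expand $\lambda\Phi_J+\lambda'\Phi_{J+1}$ in the nonnegative quantities $w_k,\delta_1,\dots,\delta_{k-1}$. By (3) and (13):

- The coefficient of $w_k$ is $U_k$.
- For $i>J$, the coefficient of $\delta_i$ is $U_k\ge B_i$.
- The coefficient of $\delta_J$ is $\lambda L_J+\lambda'A_J\ge MA_J\ge B_J$.
- For $i<J$, the coefficient of $\delta_i$ is at least $bC_i\ge B_i$.

Now (11) and (12) give $f(O)\le\lambda g_J+\lambda'g_{J+1}\le MG$.

**Step 3: The bound $f(O)\le\max\{U_k/L_k,\Lambda_k\}\,G$.** We first handle parameters for which this follows from Step 2.

Let $\nu=k-2$. We have $1-a^\nu\ge\nu\alpha-\binom\nu2\alpha^2$ and $1-(ab)^\nu\le\nu\alpha^2$. Hence (9) gives

$$\begin{aligned}\frac\alpha{ab}\big(a^{k-1}U_k-bL_k\big)&=2\alpha(1-a^\nu)-(1+2\alpha)\big(1-(ab)^\nu\big)\\&\ge\nu\alpha^2\big(1-(k-1)\alpha\big).\end{aligned}$$

Together with (14), this shows that

$$(k-1)\alpha\le1\quad\Longrightarrow\quad\Gamma_k\le U_k/L_k.\tag{15}$$

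This covers $k=2$, and it covers $k\le6$ when $\alpha\le1/5$. Also, by (9),

$$\frac ab(\Lambda_k-\Gamma_k)=b^{k-3}(1-3\alpha-2\alpha^2)-(1-2\alpha).\tag{16}$$

Suppose $\alpha\le1/5$ and $k\ge7$. Then $b^{k-3}\ge1+4\alpha+6\alpha^2$, so (16) is at least $\alpha(3-8\alpha-26\alpha^2-12\alpha^3)>0$. Step 2 again suffices.

It remains to treat $1/5<\alpha<1/2$ and $k\ge3$. Let $I=O\cap S_{k-1}$ and $c=|I|\le k-1$. Let $x$ be a heaviest element of $O\setminus I$, and put $\tau=w(x)$. By (10), $G\ge L_k\tau$.

If no element of $O$ is heavier than $x$, then $f(O)\le U_k\tau\le(U_k/L_k)G$. So assume that some element of $O$ is heavier than $x$. In particular, $c\ge1$. Monotonicity and the greedy rule give $f(I+x)\le G$. By (4),

$$f(O)\le b^{k-c-1}G+B_{k-c-1}\tau\le\big(b^{k-c-1}L_k+B_{k-c-1}\big)\frac G{L_k}.$$

By (2), this is at most $(U_k/L_k)G$ whenever $L_k\le U_{c+1}$. That condition holds if $c\ge2$, because $L_k\le\theta<4<2b^2+b=U_3$. It also holds if $\alpha\ge1/3$, because then $\theta\le2<U_2$.

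We are left with $\alpha<1/3$ and $I=\{y\}$, where $w(y)=\tau+\varepsilon$ and $\varepsilon>0$. Say that $y$ is chosen in step $t$, and put $s=k-t\ge1$.

*Case 1: $C_{s-1}\ge k-2$.* Then $s\ge2$. By (10), $G\ge a^{s-1}g_{t+1}+A_{s-1}\tau$, which rearranges to

$$\tau\le\frac G\theta+\frac{G-g_{t+1}}{C_{s-1}}.$$

We have $f(\{y,x\})\le g_{t+1}\le G$ and $B_{k-2}\le(k-2)b^{k-2}\le C_{s-1}b^{k-2}$. Therefore

$$f(O)\le b^{k-2}g_{t+1}+B_{k-2}\tau\le b^{k-2}G+B_{k-2}G/\theta=\Lambda_kG.$$

*Case 2: $C_{s-1}<k-2$.* Since $C_{s-1}\ge s-1$, we have $t\ge2$, and so $L_t\ge2a$. Also $U_{k-1}\ge(k-1)b$, and $2a\cdot ab\ge2\cdot\frac23\cdot\frac89>1$. Hence

$$C_s=1+\frac{C_{s-1}}a\le\frac{k-1}a\le2ab(k-1)\le L_tU_{k-1}.$$

It follows that

$$L_k=a^s(L_t+C_s)\le a^sL_t(1+U_{k-1})=a^sL_tU_k/b.$$

Apply (10) with $y$ up to step $t$, and with $x$ afterwards:

$$G\ge a^sL_t(\tau+\varepsilon)+A_s\tau=L_k\tau+a^sL_t\varepsilon\ge\frac{L_k}{U_k}(U_k\tau+b\varepsilon).$$

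On the other hand, $f(O)\le b(U_{k-1}\tau+\tau+\varepsilon)=U_k\tau+b\varepsilon$. This completes Step 3. Steps 2 and 3 together prove the guarantee.

**Step 4: Tight examples.** Here $\alpha\in(0,1)$ is arbitrary.

First take $n=2k$, a $k$-set $O$, and $\xi_i=U_i$ in Lemma 3.2. Every set $S$ with $|S\cap O|\le1$ has value $L_{|S|}$. A greedy run may therefore choose all of $N\setminus O$. It obtains $L_k$, while $O$ has value $U_k$.

For the second example, take one element $z$ and $k-1$ *ordinary* elements. A set with $i$ ordinary elements has value $U_i$ if it omits $z$, and value $\eta_i$ if it contains $z$. Here $\eta_0=\theta$, and for $i\ge1$,

$$\eta_i=\min\{\eta_i',\eta_i''\},\qquad\eta_i'=b(U_i+\theta),\qquad\eta_i''=\mathcal U^{i-1}(\theta)=U_i+b^{i-1}(\theta-1).$$

Thus $z$ has weight $\theta$ and ordinary elements have weight $1$. We check that this function lies in $\mathcal F_\alpha$.

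- *Adding an ordinary element when $z$ is absent.* This is valid because $(U_i)$ is admissible.
- *Adding $z$ to $i\ge1$ ordinary elements.* We have $U_i+\theta-1\le\eta_i\le b(U_i+\theta)$. The left side is at least $U_i$. It is also at least $a(U_i+\theta)$, since $(1-a)(U_i+\theta)\ge(1-a)(1+\theta)=1$.
- *Adding an ordinary element when $z$ is present.* We have $\eta_1=\theta=\mathcal L(\eta_0)$. For $i\ge1$, both $\eta'$ and $\eta''$ increase by at least $1$ per step. Moreover, $\eta_{i+1}''=\mathcal U(\eta_i'')$ and $\mathcal U(\eta_i')-\eta_{i+1}'=b(b-1)(\theta-1)\ge0$. Taking minima gives $\mathcal L(\eta_i)\le\eta_{i+1}\le\mathcal U(\eta_i)$.

A greedy run chooses $z$, finds no positive gain, and ends with value $\theta$. For the version that never stops, append $k-1$ elements that do not affect any value, and let it choose those. The optimum is $\eta_{k-1}=\theta\min\{\Gamma_k,\Lambda_k\}$. The worse of the two examples attains the stated ratio. ∎

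**Corollary 3.5.** *Let $\alpha_0=(\sqrt{17}-3)/4\approx0.281$.*

*(a) If $k\ge3$ and $\alpha\ne1/2$, then $\gamma_k>\beta_k$.*

*(b) If $(k-1)\alpha\le1$ or $\alpha\ge\alpha_0$, then $\gamma_k=L_k/U_k$.*

*(c) If $\alpha<\alpha_0$, then $\gamma_k=1/\Gamma_k<L_k/U_k$ for all sufficiently large $k$.*

*Proof.* (a) We have $1/\beta_k=b^{k-1}+\frac\alpha{1-\alpha}B_{k-1}$. For $\alpha>1/2$, this exceeds $U_k=1/\gamma_k$. For $\alpha<1/2$, it equals

$$\Lambda_{k+1}=\frac{U_k+b^{k-1}(\theta-1)}{L_k+a^{k-1}(\theta-1)}.$$

This exceeds $\Lambda_k$. It also exceeds $U_k/L_k$, because $(b/a)^{k-1}>U_k/L_k$ for $k\ge3$.

(b) If $\alpha\ge\alpha_0$, then $\theta\le2b=U_2$, so (2) gives $\Lambda_k\le U_k/\theta\le U_k/L_k$. Otherwise use (15).

(c) Since $ab<1$, we have $a^{k-1}U_k\to0$. By (14), $\Gamma_k>U_k/L_k$ for large $k$. Since $1-3\alpha-2\alpha^2>0$, (16) gives $\Lambda_k>\Gamma_k$ for large $k$. ∎

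### 3.5 Optimal Guarantees for a Given Query Budget

For $1\le r<k$, put

$$s=k-r,\qquad m=\min\{U_r,\theta\},\qquad\rho_{k,r}=\frac{a^sm+A_s}{b^sm+B_s}.$$

In particular, $\rho_{k,1}=L_k/U_k$.

**Theorem 3.6.** *(a) On $\mathcal F_\alpha$, Top-$k$ has ratio at least $\rho_{k,1}$, and Algorithm 1 has ratio at least $\rho_{k,r}$.*

*(b) Consider any randomized algorithm that makes at most $Q$ queries, to sets of any size. There is an $f\in\mathcal F_\alpha$ on which its ratio is at most $\rho_{k,r}$ with probability at least $1-(Q+1)(2k^2/n)^{r+1}$.*

*Thus, for fixed $k$, the ratio $\rho_{k,r}$ is achievable with $O(n^r)$ queries, and $o(n^{r+1})$ queries cannot guarantee an expected ratio above $\rho_{k,r}+o(1)$.*

*Proof.* (a) The output of Top-$k$ has the largest mean weight among all $k$-sets, so its guarantee follows from (6).

For Algorithm 1, let $R$ consist of the $r$ lightest elements of an optimal $k$-set $O$. Then

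$$\mu:=\bar w(T_R)\ge\bar w(O\setminus R)\ge\bar w(R).$$

Since $f(O)>0$, (6) gives $\mu>0$. It also gives $t:=f(R)/\mu\in[0,U_r]$. By monotonicity and (5),

$$\frac{f(R\cup T_R)}{f(O)}\ge\frac{\max\{t,\ a^st+A_s\}}{b^st+B_s}.$$

For $t\le\theta$, the numerator is $a^st+A_s$, and the quotient is nonincreasing because $a^sB_s\le b^sA_s$. For $t\ge\theta$, the numerator is $t$, and the quotient is increasing. Its minimum on $[0,U_r]$ is therefore attained at $t=m$ and equals $\rho_{k,r}$.

(b) Set $h_0=0$. For $1\le j\le r$, set $h_j=\xi_j=\min\{U_j,\theta\}$. For $j>r$, set

$$\xi_j=\mathcal U^{j-r}(m),\qquad h_j=\begin{cases}\mathcal L^{j-r}(m)&\text{if }j\le k,\\ \mathcal U^{j-k}(h_k)&\text{if }j>k.\end{cases}$$

Both sequences are admissible. Indeed, for $1\le j<r$ we have $h_{j+1}=\min\{\mathcal U(h_j),\theta\}\ge\mathcal L(h_j)$, and each later step applies $\mathcal L$ or $\mathcal U$.

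With $p_O$ as in Lemma 3.2, define

$$f_0(S)=h_{|S|},\qquad f_O(S)=\max\{h_{|S|},p_O(S)\}.$$

Condition (8) is preserved under maxima, so all these functions lie in $\mathcal F_\alpha$.

If $|S\cap O|\le r$, then $p_O(S)\le h_{|S|}$, because $h$ is admissible and agrees with $\xi$ up to index $r$. If $j=|S|\ge2k$, then admissibility of $\xi$ and (7) give

$$\begin{aligned}p_O(S)&\le\mathcal L^{j-k}(\xi_k)=\mathcal L^{j-k}\mathcal U^s(m)\le\mathcal U^s\mathcal L^{j-k}(m)\\&=\mathcal U^s\mathcal L^{j-k-s}(h_k)\le\mathcal U^{j-k}(h_k)=h_j.\end{aligned}$$

So Lemma 3.3 applies with $K=2k$. With the stated probability, the output has value at most $h_k=a^sm+A_s$. In contrast, $f_O(O)\ge\xi_k=b^sm+B_s$. ∎

Since $\rho_{k,r}\le\theta b^{-(k-r)}$, no algorithm with polynomially many queries avoids exponential decay in $k$ on $\mathcal F_\alpha$.

### 3.6 Guarantees under the Two-Set Condition

Let $\ell$ be the piecewise linear function through $(0,0)$ and the points $(2^d,(2a)^d)$ for integers $d\ge0$. Define $u$ in the same way, with $b$ in place of $a$. If $k=2^d+e$ with $0\le e<2^d$, then

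$$\ell(k)=(2^d-e)a^d+2e\,a^{d+1},\qquad u(k)=(2^d-e)b^d+2e\,b^{d+1}.\tag{17}$$

Put $\sigma_k=\ell(k)/u(k)$. Then $\sigma_1=1$ and

$$(a/b)^{\lceil\log_2k\rceil}\le\sigma_k\le(a/b)^{\lfloor\log_2k\rfloor},$$

so $\sigma_k$ has order $k^{-\log_2(b/a)}$.

**Theorem 3.7.** *On $\mathcal G_\alpha$, the following hold.*

*(a) Top-$k$ has ratio at least $\sigma_k$.*

*(b) There is a $K=K(k,\alpha)$, polynomially bounded in $k$ for fixed $\alpha$, with the following property. For $1\le r<k$, every randomized algorithm making at most $Q$ queries has an instance on which its ratio is at most $\sigma_k/\sigma_r$ with probability at least $1-(Q+1)(kK/n)^{r+1}$.*

*(c) The worst-case ratio $\tilde\gamma_k$ of greedy search satisfies*

$$\frac\theta{u(k)}\left(1+\frac{b(\theta-1)}{(1-a)k}\right)^{-1}\le\tilde\gamma_k\le\frac\theta{u(k)}.$$

Thus $\sigma_k$ is exactly optimal for $o(n^2)$ queries, and its exponent is optimal for every polynomial budget. For fixed $\alpha<1/2$, greedy search is worse by a factor of order $k^{\log_2(2a)}$.

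*Proof.* (a) Take a full binary tree with $2^d-e$ leaves at depth $d$ and $2e$ leaves at depth $d+1$. Call the leaf depths $d_1,\dots,d_k$. Assign the elements $t_1,\dots,t_k$ of a $k$-set $S$ to the leaves, and apply (1) at each internal node:

$$\sum_ia^{d_i}w(t_i)\le f(S)\le\sum_ib^{d_i}w(t_i).\tag{18}$$

Averaging over assignments gives $\ell(k)\bar w(S)\le f(S)\le u(k)\bar w(S)$. Top-$k$ maximizes the mean weight, which proves (a).

For (b) and (c) we need a way to construct members of $\mathcal G_\alpha$. Below, the *lower* and *upper inequalities* are the two halves of (1) for all disjoint pairs, with constants $a$ and $b$.

*Properties of $\ell$ and $u$.* The successive slopes of $\ell$ are $1$ and then $a^d(2a-1)$ for $d\ge0$. So $\ell$ is nondecreasing and concave. Likewise, $u$ is increasing and convex. For $t\ge1$ we have $\ell(2t)=2a\ell(t)$ and $u(2t)=2bu(t)$. Taking $t=(i+j)/2$ gives, for positive integers $i,j$,

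$$a\big(\ell(i)+\ell(j)\big)\le\ell(i+j)\le\ell(i)+\ell(j),\qquad u(i+j)\le b\big(u(i)+u(j)\big).\tag{19}$$

These inequalities are trivial if $i$ or $j$ is zero. Concavity and convexity also show that $\ell(j)/j$ and $\sigma_j$ are nonincreasing.

*A closure operation.* Let $q$ be nondecreasing, with $q(\emptyset)=0$, and suppose it satisfies the upper inequality. Define recursively

$$\hat q(S)=\max\Big\{q(S),\ \max_{S=X\sqcup Y,\ X,Y\ne\emptyset}a\big(\hat q(X)+\hat q(Y)\big)\Big\}.$$

We claim that $\hat q\in\mathcal G_\alpha$. The lower inequality holds by definition. Monotonicity follows by induction, since a new element can be added to either part of a split.

For the upper inequality, let $S=X\sqcup Y$ and induct on $|S|$. If $\hat q(S)=q(S)$, use the upper inequality for $q$. Otherwise $\hat q(S)=a(\hat q(Z_1)+\hat q(Z_2))$ for a split of $S$ into nonempty parts. Induction, followed by the lower inequality, gives

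$$\hat q(S)\le ab\sum_{i=1}^2\big(\hat q(Z_i\cap X)+\hat q(Z_i\cap Y)\big)\le b\big(\hat q(X)+\hat q(Y)\big).$$

This proves the claim. Induction also shows that $\hat q\le H$ for every $H\ge q$ that satisfies the lower inequality.

(b) Let $\kappa=\ell(k)/k$. For $|O|\le k$, put

$$q_O(S)=\max\{\ell(|S|),\ \kappa|S|,\ \sigma_ru(|S\cap O|)\}.$$

By (19), each of the three terms satisfies the upper inequality, and hence so does their maximum. Let $f_O=\hat q_O$ and $f_0=\hat q_\emptyset$.

Suppose $|S\cap O|\le r$. Since $\sigma_ru(i)\le\ell(i)$ for $i\le r$, the functions $q_O$ and $q_\emptyset$ agree on all subsets of $S$. So $f_O(S)=f_0(S)$.

Next let $K=2^D$, where $D$ is the least integer with $a^D\le(1-a)\kappa/u(k)$. Since $u(k)/\kappa$ is polynomially bounded in $k$, so is $K$. By (17), $\ell(j)/j\le a^{\lfloor\log_2j\rfloor}$. Therefore

$$u(k)\ell(j)\le(1-a)\kappa j\qquad(j\ge K).\tag{20}$$

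This inequality fails at $j=k$, so $K>k$.

The function $H(S)=\kappa|S|+u(k)\ell(|S|)$ dominates $q_O$ and satisfies the lower inequality. Hence $\hat q_O\le H$. If $|S|\ge K$, then (19) and (20) show that every split of $S$ contributes at most

$$a\kappa|S|+u(k)\ell(|S|)\le\kappa|S|.$$

Also $q_O(S)=\kappa|S|$ by (20). So $f_O(S)=\kappa|S|=f_0(S)$, and Lemma 3.3 applies.

Finally, $\kappa j\le\ell(j)$ for $j\le k$. By (19), $f_0(S)=\ell(|S|)\le\ell(k)$ whenever $|S|\le k$. Since $f_O(O)\ge\sigma_ru(k)$ for every $k$-set $O$, part (b) follows.

(c) For the upper bound, take a $k$-set $O$ and one further element $z$. Let $f=\hat q$, where

$$q(S)=\max\{\theta\cdot\mathbf 1[z\in S],\ u(|S\cap O|)\}.$$

Then $f(\{z\})=\theta\ge1$. Since $a(\theta+1)=\theta$, we also have $f(\{z,v\})=\theta$ for every $v\in O$. As in Step 4 of Theorem 3.4, a greedy run ends with value $\theta$, while $f(O)\ge u(k)$.

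For the lower bound, use the notation of that proof. One of $v_1,\dots,v_i$ lies outside $S_{i-1}$. So (10), (2) and $L_i\ge1$ give

$$w_i\le\frac G{L_i}\le\frac G\theta\big(1+(\theta-1)a^{i-1}\big).$$

Apply (18) to an optimal set, and use $b^{d_i}\le b^{d+1}\le bu(k)/k$:

$$f_k^*\le\sum_ib^{d_i}w_i\le\frac G\theta\left(u(k)+\frac{bu(k)}k\cdot\frac{\theta-1}{1-a}\right).\qquad∎$$

## 4 Numerical Comparison

Table 1 evaluates the formulas at the slack $\alpha=0.1$ used in [1]. The entries are worst-case guarantees, not measurements on data.

**Table 1: Guaranteed fraction of the optimum at $\alpha=0.1$.**

| $k$ | Earlier bound $\beta_k$ | Greedy $\gamma_k$ | Top-$k$, $\rho_{k,1}$ | Seeded, $\rho_{k,2}$ | Top-$k$ on $\mathcal G_\alpha$, $\sigma_k$ |
|---:|---:|---:|---:|---:|---:|
| 3 | 0.6818 | 0.7159 | 0.7159 | 0.8182 | 0.7159 |
| 5 | 0.4923 | 0.5710 | 0.5710 | 0.6154 | 0.6179 |
| 10 | 0.2489 | 0.3412 | 0.3412 | 0.3511 | 0.5056 |
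| 20 | 0.0808 | 0.1264 | 0.1269 | 0.1279 | 0.4137 |
| 40 | 0.0111 | 0.0183 | 0.0184 | 0.0184 | 0.3384 |

**Size of the Improvement.** For fixed $k$ and $\alpha\to0$, the first-order loss of greedy search is $(k+1-2/k)\alpha$, compared with $2(k-1)\alpha$ in the earlier bound. For fixed $\alpha\le1/2$ and $k\to\infty$, the quotient $\gamma_k/\beta_k$ tends to $2/(1+2\alpha)$.

**All Three Terms Are Needed.** At $\alpha=0.1$, the active term in Theorem 3.4 is $U_k/L_k$ for $k=5$ and $\Gamma_k$ for $k=20$. At $\alpha=1/4$ and $k=9$, it is $\Lambda_k$, since $U_k/L_k\approx10.988$, $\Lambda_k\approx11.049$ and $\Gamma_k\approx11.088$.

## 5 Discussion

**Choosing a Search Rule.** The error allowed by (1) scales with the total value already obtained. One strong intervention can therefore mask the contribution of every other candidate, and greedy search stalls. Ranking measures each candidate alone and avoids this effect. The first greedy step already computes all the weights, so evaluating the Top-$k$ set costs one extra query. Returning the better of the two sets never does worse than greedy search, and it has the guarantees $\rho_{k,1}$ on $\mathcal F_\alpha$ and $\sigma_k$ on $\mathcal G_\alpha$.

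**Feasibility Constraints.** The proofs of Theorems 3.6(a) and 3.7(a) compare only mean weights. They therefore hold for any family of feasible $k$-sets, provided the algorithm chooses a feasible set, or a feasible completion of each seed, of maximum total weight. One example is allowing at most one change per attribute.

**Scope.** The lower bounds concern black-box access when $n$ is large compared with $k$. We do not claim that the hard instances arise from trained GNNs. The two-set condition is stronger than the hypothesis of [1, Theorem 3.1], and sampled checks do not certify either condition on all sets.

## 6 Conclusion

We determined the exact worst-case ratio of greedy search under relaxed additivity, and the optimal ratio for each polynomial query budget. Simple ranking rules attain the optimal ratios. When relaxed additivity holds for all disjoint pairs, ranking has a polynomially decaying guarantee with the optimal exponent, which greedy search misses for every $\alpha<1/2$.

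Under the two-set condition, the optimal constant for quadratic and larger query budgets remains open.

## References

[1] M. Tian and A. Srivastava. Generating Intervention Hypotheses using Explainable Explanations on Graphs: G2I, a Two-Stage Greedy Framework. arXiv:2608.23835, 2026.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294, 1978.

[3] A. Das and D. Kempe. Approximate submodularity and its applications: Subset selection, sparse approximation and dictionary selection. *Journal of Machine Learning Research* 19, 2018.

[4] A. A. Bian, J. M. Buhmann, A. Krause, and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017. arXiv:1703.02100.

[5] T. Horel and Y. Singer. Maximization of approximately submodular functions. *NeurIPS*, 2016. arXiv:2411.10949.

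[6] R.-M. Neagu, S. Pemmaraju, and B. Adhikari. Unified Weakly Modular Function Guarantees. arXiv:2612.22912, 2026.

[7] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3:177–188, 1978.
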